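# Recommendation systems: how many users are enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recommendation system learns from many short purchase histories in order to serve the next user. Guarantees for such systems usually assume that preferences are clustered, of low rank, or smooth.

We show that none of these assumptions is needed to match a recommender that knows the entire population. With $n$ items, histories of length $s$, and a population of *diversity* $k$, about $nk^s$ users are necessary and sufficient. Diversity is at most the number of clusters and at most the rank, and it is at most 2 for every matrix of binary ratings. A polynomial-time algorithm succeeds with $nk^{O(s)}$ users, even when tastes drift reversibly over time. For fixed tastes and large $n$ we reduce this to about $nk^{2s}$, and prove a matching bound against low-degree tests.

## 1 Introduction

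Collaborative filtering compensates for knowing little about each user by observing many users. A bookseller may have seen only three purchases by a given reader, and no other customer may have bought the same three books. The bookseller would still like to advise this reader as well as if it had a complete census of readers' tastes. How many customers does it need?

Kumar, Raghavan, Rajagopalan and Tomkins [17] began the theoretical study of this problem. They proposed to judge an algorithm by its utility relative to a better-informed benchmark. They also argued that an algorithm should profit from whatever patterns the data contain, whether or not it can identify them. Their theorems, however, concern items that fall into $k$ disjoint clusters. When the clusters are unknown they treat two purchases per user, and the analysis that matches their benchmark assumes more than $n^{400}$ users. Later work needs far less data, but continues to rely on a low-dimensional or smooth description of preferences (Section 2.1).

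We carry out the proposal of [17] without such a description. The obstacle is that the best recommendation after $s$ purchases is determined by a table of $n^{s+1}$ probabilities, and we want to use only $O(n)$ users. Our main contributions are:

1. The number of users needed to match a recommender that knows the population. It is $nk^s$, up to factors polynomial in $s$ and $\log k$, where $k$ is a parameter defined for every population (Section 3).
2. Efficient algorithms that need a number of users linear in $n$. One handles all history lengths and drifting tastes. The other, for fixed tastes, reaches the threshold below which low-degree tests fail (Section 4).

## 2 The model

The model has three parts: the behavior of users, a measure of how varied they are, and the objective.

**Probabilistic user model.** There are $n$ *items* and an arbitrary finite set of *tastes*. Each taste $h$ has a probability vector $p_h$ on $[n]$, and $\pi$ is a distribution on tastes with full support. In a *static* population, a user draws $h\sim\pi$ and makes independent purchases $X_1,X_2,\ldots$ from $p_h$.

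We also allow tastes to drift, an extension suggested in [17, Section 2.2]. Let $Q$ be any transition matrix on tastes that is reversible with respect to $\pi$. A user follows the Markov chain $H_0\sim\pi,H_1,H_2,\ldots$ with transitions $Q$. Given this trajectory, the purchases are independent and $X_j\sim p_{H_{2j-1}}$. Taking two steps per purchase covers every reversible continuous-time chain observed at regular intervals. The static case is $Q=I$. Unless we say "static", a population may drift.

Fix $s\ge1$ and let $t=s+1$. An algorithm sees the first $t$ purchases of each of $m$ independent users. It must then serve a new user who has made $s$ purchases.

**Diversity.** The *envelope* of a population is $w(i)=\max_h p_h(i)$, and its *diversity* is $\sum_i w(i)$. In universal coding this quantity is the Shtarkov sum [25]. The algorithm is given an upper bound $k\in[2,n]$ on the diversity. It is told nothing else about $w$, $p$, $\pi$ or $Q$.

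**Example 1.** *If the vectors $p_h$ span a space of dimension $k$, the diversity is at most $k$. To see this, choose among them a basis of maximum volume. By Cramer's rule every $p_h$ has coefficients in $[-1,1]$, so $w$ is at most the sum of the basis vectors. This includes the clusters of [17] and all mixtures of $k$ overlapping topics, however unbalanced or ill-conditioned.*

**Example 2.** *Suppose that products are shown at random, independently of taste, and are rated on a scale with $k$ levels. Regard a (product, rating) pair as an item. Its envelope is at most the probability that the product is shown. So the diversity is at most $k$ for every rating matrix, whatever its rank.*

**Utility of recommendations.** A recommendation is a list $L\subseteq[n]$ from some allowed family. Its utility is the probability that the next purchase lies in $L$. The family might consist of all lists of $\ell$ items. In Example 2 it might consist of the lists with one rating per product, in which case utility is prediction accuracy. With $k$ equal clusters, a uniformly random item from a list of $n/k$ items has expected utility $p_h(L)$ in the sense of [17].

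**Notation.** Let $T_j$ be the law of $(X_1,\ldots,X_j)$, and let $T=T_t$. For a string $x$ we write $w^x=\prod_j w(x_j)$. The norm $\|\cdot\|_1$ is the sum of absolute values of entries, and $\|\cdot\|$ is the Euclidean or operator norm. Constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

**Benchmark.** Our benchmark knows $p$, $\pi$ and $Q$, and sees the new user's $s$ purchases. Its utility is

$$\mathrm{OPT}_s=\sum_{x\in[n]^s}\max_L\sum_{i\in L}T(x,i).$$

No rule based on those purchases does better. In particular, this benchmark dominates the weak benchmark of [17], which is told only the clusters.

An algorithm *learns to accuracy* $\epsilon\in(0,1)$ if, with probability at least $0.9$, it outputs a description of a function $\hat T$ with $\|\hat T-T\|_1\le\epsilon$. This suffices for all families of lists at once.

**Lemma 1** *If $\|\hat T-T\|_1\le\epsilon$, then recommending the list that is best under $\hat T$ has utility at least $\mathrm{OPT}_s-\epsilon$.*

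**Proof:** On a history $x$, the difference in value between two lists changes by at most $\sum_i|T(x,i)-\hat T(x,i)|$ when $T$ is replaced by $\hat T$. Sum over $x$. ■

**Limiting cases.** At diversity 1 all users are alike, and it suffices to estimate $n$ popularities. Diversity $n$ imposes no restriction, and $T$ has $n^{s+1}$ entries. The bound $nk^s$ interpolates between these cases.

### 2.1 Related research areas

The first related area is recommendation in mixture models. Kleinberg and Sandler [15, 16] compete with a benchmark that knows each user's preferences. For this they need a bounded number of topics, and histories whose length depends on the balance and independence of those topics. Rabani, Schulman and Swamy [23] and Li *et al.* [19] learn the population itself. The latter allow any population of dimension $k$, using about $n^3$ users and some long histories. Borgs *et al.* [4] treat sparse ratings generated by a Lipschitz latent variable model. In our setting neither the individual preferences nor the population need be identifiable.

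The second area is estimation from linearly many samples. Jain and Orlitsky [14], improving on Huang *et al.* [13], efficiently learn a rank-$k$ distribution on pairs from $O(nk\epsilon^{-2}\log^2(k/\epsilon))$ samples; see also [6]. This is the closest earlier result. It covers $s=1$ in Example 1, where its bounds are better than ours.

For longer histories $T$ is a tensor. Tensors of bounded atomic norm can be completed from $O(n)$ entries given unlimited computation [10], but known efficient methods for noisy completion need about $n^{t/2}$ entries [3]. Yu and Xi [26] get below this barrier for low-rank tensors by using side information to reduce to matrices. We also reduce to matrices, but need no rank bound or side information. With drift, our users form a hidden Markov model. In contrast to spectral learning [12], we restrict neither the number of states nor any singular value.

Finally, we borrow several techniques.

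- Section 3.1 combines Maurey's sampling argument [22] with minimum distance estimation [7].
- The use of Grothendieck's inequality on sparse data follows Guédon and Vershynin [11].
- Section 4.3 builds a weak regularity partition [9]. For pairs, the passage from weak to $\ell_1$ approximation goes back to Lovász and Szegedy [21].
- Compressing a moment tensor one coordinate at a time appears in Liu and Li [20] and Diakonikolas and Kane [8]. What Section 4.2 adds is a reweighting of the items at each step, which substitutes for the unknown envelope and keeps the sample size linear in $n$.
- Section 4.4 uses the low-degree method [5, 18], along the lines of [2].

### 2.2 Critique and extensions of the model

The results have four limitations that deserve mention.

(i) Users are drawn independently from a population, whereas [17] fixes a list of users.

(ii) The error is additive. For lists of $\ell$ items we have $\mathrm{OPT}_s\ge\ell/n$, so a ratio of $1-\delta$ costs a further factor polynomial in $n/(\delta\ell)$.

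(iii) Our efficient algorithm needs the drift to be reversible. Some restriction appears necessary. Take two tastes, a hidden vector of binary ratings and its negation, and let the sequence of $t\ge3$ tastes have a biased parity. This is the noisy XOR problem behind the $n^{t/2}$ barrier [3].

(iv) Past users supply one more purchase than the new user. This cannot be avoided in general, as Shamir's secret sharing scheme [24] shows.

**Example 3.** *Let $k>s$ be prime, and let the items be the points of $\mathbb F_k^2$. A taste is uniform on the graph of a random polynomial of degree at most $s$ whose coefficient of $x^s$ is a fixed value $c$. The diversity is $k$. With lists of $k$ items, the benchmark interpolates and earns at least $1-s^2/(2k)$. But the law of $s$ purchases does not depend on $c$. If $c$ is random, the value at each unseen abscissa is uniform, so an algorithm trained on any number of records of length $s$ earns at most $(s+1)/k$.*

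### 2.3 Main results

In Section 3 we show that

$$O\!\left(nk^s\cdot s^3\epsilon^{-4}\log k\right)$$

users suffice for every population (Theorem 2). We also show that $\Omega(nk^s/s)$ users are necessary, even for static populations, as long as $k\le n/(20s^2)$ (Theorem 3). Thus each further purchase that we wish to exploit fully multiplies the required number of users by about $k$.

In Section 4 we turn to efficient algorithms. Our main algorithm, SKETCH, uses $n(k^s/\epsilon)^{O(1)}$ users and time polynomial in this number, for every population (Theorem 6). For static populations a second algorithm, POOL, uses $O(nk^{2s}s^4/\epsilon^4)$ users plus a term independent of $n$ (Theorem 8). Low-degree tests fail below a constant times $nk^{2s}/s^2$ users (Theorem 9). This is evidence that the exponent $2s$ is optimal for efficient algorithms, though it is not a lower bound against all of them.

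In the model of [17] with equal clusters, $\mathrm{OPT}_1$ is at least the utility of their algorithm VRC. Theorem 6 therefore attains their ratio $2/(\sqrt k+1)$, up to a factor $1-\delta$, with $n(k/\delta)^{O(1)}$ users who make two purchases each.

## 3 How much collaborative information is needed?

In this section we ignore running time. Both bounds rest on the same fact: a record of $t$ purchases can distinguish about $k^t$ kinds of user, and each kind takes about $n/k$ purchases to describe.

### 3.1 An upper bound

**Theorem 2** *Every population of diversity at most $k$ can be learned to accuracy $\epsilon$ from $O(nk^s\,t^3\epsilon^{-4}\log k)$ users.*

**Proof:** We construct a small family of distributions, independent of the population, that comes close to $T$.

Let $\omega(i)=w(i)+k/(tn)$, so that $(\sum_i\omega(i))^t\le ek^t$. Let $d=\lceil t^2n/k\rceil$. If $\hat p$ is the empirical distribution of $d$ draws from a probability vector $p\le w$, then

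$$\mathbf E\sum_i\frac{\hat p(i)^2}{\omega(i)}\le\sum_i\frac{p(i)^2+p(i)/d}{\omega(i)}\le1+\frac1t .$$

Draw a trajectory of tastes. Independently for each $j\le t$, form such an empirical distribution $\hat p_j$ from $p_{H_{2j-1}}$. The product $U=\hat p_1\otimes\cdots\otimes\hat p_t$ satisfies $\mathbf EU=T$ and $\mathbf E\sum_xU(x)^2/\omega^x\le e$. By Cauchy–Schwarz, the average $\bar U$ of $J$ independent copies of $U$ satisfies

$$\mathbf E\|\bar U-T\|_1^2\le ek^t\sum_x\frac{\operatorname{Var}\bar U(x)}{\omega^x}\le\frac{e^2k^t}{J}.$$

Take $J=\lceil36e^2k^t/\epsilon^2\rceil$. Let $\mathcal F$ consist of all averages of $J$ products of $t$ empirical distributions of $d$ points. Then $T$ is within $\epsilon/6$ of a member of $\mathcal F$, and

$$\ln|\mathcal F|\le Jt\ln\binom{n+d}{d}\le Jtd\ln\big(e(k+1)\big)=O(nk^st^3\epsilon^{-2}\log k).$$

The minimum distance estimate [7, Chapter 6] has $\ell_1$ error at most $3\min_{F\in\mathcal F}\|F-T\|_1+4\Delta$. Here $\Delta$ is the largest error of the empirical measure on the sets $\{F>F'\}$ with $F,F'\in\mathcal F$. By Hoeffding's inequality, $O(\epsilon^{-2}\ln|\mathcal F|)$ users give $\Delta\le\epsilon/8$ with probability $0.9$. ■

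### 3.2 A lower bound: users who disagree about the clusters

Let $k$ be an integer and let $n=kN$. Arrange the items on $N$ *shelves* of $k$ items each. A *clustering* labels each shelf by a bijection with $[k]$. Choose

$$J=\left\lceil k^{s-1}\lfloor k/2\rfloor/10\right\rceil\ge k^s/30$$

clusterings independently and uniformly at random. Taste $(a,c)$ is uniform on the $N$ items that have label $c$ in clustering $a$. The *planted population* is static and uniform on these $Jk$ tastes. Its diversity is $k$. Lists have exactly $\ell=N\lfloor k/2\rfloor\le n/2$ items.

**Theorem 3** *Let $N\ge20s^2$ and $m\le nk^s/(600t)$. For every algorithm there is a static population of diversity $k$ on which its expected utility is less than $\mathrm{OPT}_s-1/5$.*

**Proof:** We average over the planted population.

First consider the benchmark. The $s$ purchases lie on distinct shelves except with probability $s^2/(2N)\le1/40$. Given this, each of the other $J-1$ clusterings has a taste consistent with them with probability $k^{1-s}$, and no clustering has two. By Markov's inequality, with probability at least $0.9$ there are at most $\lfloor k/2\rfloor$ consistent tastes in all. One list then covers them. Hence $\mathbf E\,\mathrm{OPT}_s\ge7/8$.

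Now consider the algorithm, and tell it the pair $(a,c)$ of every user, including the new one. Each purchase then reveals one entry of one bijection, at a position independent of the bijections.

Let the new user have taste $(a,c)$, and let $u$ be the shelf of the next purchase. Let $O$ be the set of labels that the $m$ past users have revealed on shelf $u$ in clustering $a$. Then $\mathbf E|O|\le mt/(JN)$. The new user has already visited $u$ with probability at most $s/N$, and $c\in O$ with probability $\mathbf E|O|/k$.

In all other cases the next purchase is uniform among $k-|O|$ items. If the list has $\ell_u$ items on shelf $u$, it succeeds with probability at most

$$\min\left\{1,\frac{\ell_u}{k-|O|}\right\}\le\frac{\ell_u+|O|}{k}.$$

Since $u$ is uniform and independent of the list, the expected utility is at most

$$\frac\ell n+\frac sN+\frac{2mt}{Jn}\le0.5+0.05+0.1<\frac78-\frac15 .\qquad■$$

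## 4 Algorithms

The estimate in Theorem 2 searches an exponentially large family. We now replace the search by semidefinite programs and eigenvector computations. We treat these operations as exact; inverse polynomial precision is enough.

### 4.1 Two lemmas

Let $\rho=(\rho_h)$ be a family, indexed by tastes, of real functions on a finite set. For $\alpha\in\{1,2\}$ define the *weak norm*

$$[\rho]_\alpha=\max_{|\theta|\le1}\big(\mathbf E_{h\sim\pi}|\langle\rho_h,\theta\rangle|^\alpha\big)^{1/\alpha}.$$

The test function $\theta$ is bounded entrywise and may not depend on $h$. So the weak norm can be small even when every $\rho_h$ is large. We write $(Q\rho)_h=\sum_{h'}Q(h,h')\rho_{h'}$, and we take tensor products of families taste by taste.

The first lemma says that a weakly small error stays small when further purchases are attached to it.

**Lemma 4 (Envelope Lemma)** *We have $\|\mathbf E_\pi\rho\|_1\le[\rho]_\alpha$ and $[Q\rho]_\alpha\le[\rho]_\alpha$. If $(f_h)$ are probability vectors with $\sum_i\max_hf_h(i)\le\kappa$, then $[f\otimes\rho]_\alpha^\alpha\le\kappa\,[\rho]_\alpha^\alpha$.*

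**Proof:** The first two claims follow from Jensen's inequality and the stationarity of $\pi$. For the third, Jensen's inequality gives

$$\mathbf E\Big|\sum_if_h(i)\langle\rho_h,\theta(i,\cdot)\rangle\Big|^\alpha\le\sum_i\big(\max_hf_h(i)\big)\,\mathbf E|\langle\rho_h,\theta(i,\cdot)\rangle|^\alpha.\qquad■$$

The second lemma describes what linearly many users can estimate. For a matrix $A$, let $\|A\|_\square$ be the maximum of $u^\top Av$ over vectors $u,v$ with entries in $[-1,1]$.

**Lemma 5** *Let hats denote averages over $m$ independent samples.*

*(a) Let $Y$ be a random vector with $\|Y\|\le B$, let $I\in[n]$ be random, and let $Y_i=\mathbf E[Y\,\mathbf 1(I=i)]$. Then $\mathbf E\sum_i\|\hat Y_i-Y_i\|\le B\sqrt{n/m}$.*

*(b) Let $\xi,\xi'\in\mathbb R^N$ be random vectors with $\ell_1$ norms at most $B$, and let $K=\mathbf E\,\xi\xi'^\top$. Then $\mathbf E\|\hat K-K\|_\square\le2B^2\sqrt{N/m}$.*

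*(c) Let $\mathcal K$ be the set of positive semidefinite matrices that obey a given bound on a positively weighted trace. From $\hat K$ we can find in polynomial time a matrix $K'\in\mathcal K$ such that, for every $K^\circ\in\mathcal K$,*

$$\|K'-K\|_\square\le3\|\hat K-K\|_\square+2\|K-K^\circ\|_\square .$$

**Proof:** For (a), we have $\mathbf E\|\hat Y_i-Y_i\|^2\le B^2\Pr[I=i]/m$. Take square roots and apply Cauchy–Schwarz.

For (b), the norm is a maximum over $4^N$ pairs of sign vectors. Each pair gives a centered subgaussian variable with variance proxy $B^4/m$. The expected maximum is therefore at most $B^2\sqrt{2N\ln4/m}$.

For (c), Grothendieck's inequality says that the standard semidefinite relaxation of $\|A\|_\square$ lies between $\|A\|_\square$ and $2\|A\|_\square$; see [1]. Choose $K'\in\mathcal K$ to minimize the relaxed norm of $K'-\hat K$. With the relaxation in its dual form, this is a single semidefinite program. Then $\|K'-\hat K\|_\square\le2\|K^\circ-\hat K\|_\square$, and the triangle inequality finishes the proof. ■

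### 4.2 The SKETCH algorithm

Let $q_j(h)$ be the law of $(X_1,\ldots,X_j)$ given $H_0=h$. Then

$$q_j=Q(p\otimes Qq_{j-1}),\qquad \mathbf E_\pi q_j=T_j,\qquad q_j(h)(x)\le w^x.\tag{1}$$

By reversibility, given $H_{2j}=h$, the forward string $(X_{j+1},\ldots,X_{2j})$ and the backward string $(X_j,\ldots,X_1)$ are independent, and each has law $q_j(h)$.

The algorithm summarizes a string by a short vector. A *sketch of depth $j$ and size $(R,B)$* consists of an encoder $\phi$ and a decoder $\psi$, both maps from $[n]^j$ to $\mathbb R^r$. Write $\psi\cdot y$ for the function $x\mapsto\langle\psi(x),y\rangle$. We require:

- (S1) $r\le R$, and $\|\phi(x)\|\le B$ for all $x$;
- (S2) $\|\psi\cdot y\|_1\le\|y\|$ for all $y\in\mathbb R^r$;
- (S3) $\mathbf E_{x\sim T_j}\,\phi(x)\phi(x)^\top\preceq(5k)^jI$.

Let $v(h)=\mathbf E_{x\sim q_j(h)}\phi(x)$. The *error* of the sketch is $[q_j-\psi\cdot v]_1$. At depth 0, taking $\phi=\psi=1$ gives error 0.

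To reach depth $d\le t/2$ with error $\eta<1$, set

$$Z=(5k)^d,\qquad\lambda=\Big(\frac{\eta}{3k^d}\Big)^2,\qquad R=\frac{4Z^2}{\lambda},\qquad B=\frac{RZ}{\sqrt\lambda}.$$

Then run the following procedure for $j=1,\ldots,d$, each time on a fresh batch of users. Vectors in $\mathbb R^{nr}$ are divided into $n$ blocks, one for each item.

> **Procedure EXTEND.** The input is a sketch $(\phi,\psi)$ of depth $j-1$. Let $\Gamma=(5k)^{j-1}$.
>
> **Step 1: Measure.** Write a user's forward string as $(I,X)$, where $I$ is its first item. Let $\xi\in\mathbb R^{nr}$ equal $\phi(X)$ in block $I$ and zero elsewhere. Define $\xi'$ in the same way from the backward string. Form the empirical versions $\hat K$ and $\hat G_i$ of
> $$K=\mathbf E\,\xi\xi'^\top,\qquad G_i=\mathbf E[\mathbf 1(I=i)\,\phi(X)\phi(X)^\top].$$
>
> **Step 2: Denoise.** Let $a_i=\|\hat G_i\|+1/n$. Obtain $K'$ from Lemma 5(c), with the constraint $\sum_i\operatorname{tr}(K'_{ii})/a_i\le2k^j$.
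>
> **Step 3: Reweight.** Let $b_i=\sqrt{\operatorname{tr}K'_{ii}}$ and $\nu_i=a_i/(4k\Gamma)+b_i/(2Z)$. Let $A$ have blocks $K'_{ii'}/\sqrt{\nu_i\nu_{i'}}$.
>
> **Step 4: Project.** Let the rows of $U=(U_1,\ldots,U_n)$ be orthonormal eigenvectors spanning the eigenspaces of $A$ with eigenvalue greater than $\lambda$. Let $C_i=U_i/\sqrt{\nu_i}$.
>
> **Step 5: Output.** Set $\psi^+(i,x)=\nu_iC_i\psi(x)$. Set $\phi^+(i,x)=C_i\phi(x)$ if this vector has norm at most $B$, and $\phi^+(i,x)=0$ otherwise.

The two terms of $\nu_i$ have different purposes. The first stands in for the envelope, so that the bound in (S3) grows by only $5k$ per step. The second keeps each $C_i$ bounded, so that accuracy in $\|\cdot\|_\square$ is enough.

Depth $j$ requires $2j$ purchases, so one sketch can cover only half of a record. We therefore use two sketches, which meet in the middle.

> **Algorithm SKETCH.** Let $d=\lceil s/2\rceil$ and $d'=\lfloor s/2\rfloor$. Write a record as $(x,i,y)$, where $x=(X_d,\ldots,X_1)$, $i=X_{d+1}$ and $y=(X_{d+2},\ldots,X_t)$.
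>
> **Step 1.** Build a sketch $(\phi,\psi)$ of depth $d$ and error $\epsilon/(3k^{d'+1})$. Let $(R,B)$ be its size.
>
> **Step 2.** Build a sketch $(\phi',\psi')$ of depth $d'$ and error $\epsilon/(3kRB)$.
>
> **Step 3.** From fresh users, estimate $W_i=\mathbf E[\mathbf 1(X_{d+1}=i)\,\phi(x)\phi'(y)^\top]$ for each $i$. Output $\hat T(x,i,y)=\psi(x)^\top\hat W_i\,\psi'(y)$.

**Theorem 6** *SKETCH learns every population of diversity at most $k$ to accuracy $\epsilon$ from $n(k^s/\epsilon)^{O(1)}$ users. Its running time, and the time to evaluate $\hat T$ at a point, are polynomial in $n$, $k^s$ and $1/\epsilon$.*

**Proof:** Most of the work lies in the analysis of EXTEND.

**Lemma 7** *Given $n(k^d/\eta)^{O(1)}$ users, with probability at least $0.98$ the $d$ calls to EXTEND produce a sketch of depth $d$, size $(R,B)$ and error at most $\eta$.*

**Proof:** Let $\delta=(\lambda/(36R^3B))^2$, and note that $R\delta\le1$. Consider call $j$, and suppose its input is a sketch of size $(R,B)$ and error $\eta_{j-1}$. We have $\|\xi\|_1\le\sqrt RB$. By Lemma 5(a,b) and Markov's inequality, a batch of $n\cdot\mathrm{poly}(R,B,d/\delta)$ users gives

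$$\sum_i\|\hat G_i-G_i\|\le\delta,\qquad\|\hat K-K\|_\square\le\delta,\tag{2}$$

except with probability $1/(50d)$. Assume that (2) holds.

Given $H_{2j}=h$, the vectors $\xi$ and $\xi'$ are independent with a common mean $z(h)$. Its blocks are $z_i=Q(p(i)\,Qv)$, and $K=\mathbf E_\pi zz^\top$.

Given the trajectory, $I$ is independent of $X$ and equals $i$ with probability at most $w(i)$. Also $X\sim T_{j-1}$. So (S3) gives $G_i\preceq w(i)\Gamma I$, and therefore

$$\sum_ia_i\le k\Gamma+\delta+1\le2k\Gamma.\tag{3}$$

*The denoised matrix is accurate.* Call an item *bad* if $\|G_i\|>2a_i$. A bad item has $\|G_i\|\le2\|\hat G_i-G_i\|$, so $\sum_{i\text{ bad}}\operatorname{tr}G_i\le2R\delta$. Let $K^\circ$ be $K$ with the rows and columns of the bad blocks set to zero. It is positive semidefinite, and

$$\|K-K^\circ\|_\square\le2RB\,\mathbf E\big[\|\phi(X)\|\,\mathbf 1(I\text{ bad})\big]\le2RB\sqrt{2R\delta}.$$

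We claim that $K^\circ$ obeys the constraint in Step 2. Let $g$ be the function of the forward string that equals $\xi/\sqrt{a_I}$ when $I$ is not bad, and zero otherwise. The matrix $\mathbf E_{T_j}gg^\top$ is block diagonal and at most $2I$. Applying Cauchy–Schwarz in each unit direction gives

$$\sum_{i\text{ not bad}}\frac{\|z_i(h)\|^2}{a_i}=\Big\|\sum_xq_j(h)(x)\,g(x)\Big\|^2\le2\sum_{x:\,T_j(x)>0}\frac{q_j(h)(x)^2}{T_j(x)}.$$

By (1), the right side has expectation at most $2\sum_xw^x\le2k^j$. This proves the claim. Lemma 5(c) now yields

$$\|K'-K\|_\square\le3\delta+4RB\sqrt{2R\delta}\le\frac{\lambda}{4R}.\tag{4}$$

*The output is a sketch.* By (3), the constraint in Step 2, and Cauchy–Schwarz,

$$\sum_ib_i\le\sqrt{2k^j\cdot2k\Gamma}\le Z.$$

Hence $\sum_i\nu_i\le1$. Also $\operatorname{tr}A=\sum_ib_i^2/\nu_i\le2Z^2$, so $U$ has at most $2Z^2/\lambda\le R$ rows. With the truncation in Step 5, this gives (S1).

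Since $\lambda U^\top U\preceq A$, we have $\lambda\|U_i\|^2\le b_i^2/\nu_i$. Together with $UU^\top=I$, this gives

$$\|C_i\|^2\le\frac{b_i^2}{\lambda\nu_i^2}\le R,\qquad\sum_i\nu_iC_iC_i^\top=I.\tag{5}$$

Property (S2) follows, because

$$\|\psi^+\cdot y\|_1\le\sum_i\nu_i\|C_i^\top y\|\le\Big(\sum_i\nu_i\|C_i^\top y\|^2\Big)^{1/2}=\|y\|.$$

By (2) and (5), the second moment matrix of the untruncated encoder $C_I\phi(X)$ is

$$\sum_iC_iG_iC_i^\top\preceq\sum_ia_iC_iC_i^\top+R\delta I\preceq(4k\Gamma+1)I\preceq(5k)^jI.\tag{6}$$

Truncation can only decrease this matrix, so (S3) holds.

*The error is small.* Let $\psi z$ denote the function $(i,x)\mapsto\langle\psi(x),z_i\rangle$. Let $\tilde v=\sum_iC_iz_i$ and $v^+$ be the means of the untruncated and truncated encoders under $q_j(h)$. Then

$$q_j-\psi^+\cdot v^+=(q_j-\psi z)+(\psi z-\psi^+\cdot\tilde v)+\psi^+\cdot(\tilde v-v^+).$$

We bound the norm $[\cdot]_1$ of each term.

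The first term equals $Q\big(p\otimes Q(q_{j-1}-\psi\cdot v)\big)$. By the Envelope Lemma, it contributes at most $k\eta_{j-1}$.

For the second term, fix a test function $\theta$ and let $c_i=\sum_x\theta(i,x)\psi(x)$. By (S2), $\|c_i\|\le1$. So the vector $\bar c$ with blocks $\sqrt{\nu_i}\,c_i$ has norm at most 1. Expanding the definitions,

$$\langle\psi z-\psi^+\cdot\tilde v,\theta\rangle=\langle z,u\rangle,\qquad\text{where }u_i=c_i-C_i^\top U\bar c .$$

The vector with blocks $\sqrt{\nu_i}\,u_i$ is $(I-U^\top U)\bar c$, so $u^\top K'u\le\lambda$. By (5), every entry of $u$ is at most $1+\sqrt R\le2\sqrt R$ in absolute value. Then (4) gives $\mathbf E\langle z,u\rangle^2=u^\top Ku\le2\lambda$. So the second term contributes at most $\sqrt{2\lambda}$.

By (S2) and (6), the third term contributes at most

$$\mathbf E\|\tilde v-v^+\|\le\frac{\mathbf E\|C_I\phi(X)\|^2}{B}\le\frac{RZ}{B}=\sqrt\lambda .$$

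Altogether $\eta_j\le k\eta_{j-1}+3\sqrt\lambda$. Since $k\ge2$, we get $\eta_d\le3k^d\sqrt\lambda=\eta$. ■

We now complete the proof of the theorem. Let $\rho=q_d-\psi\cdot v$ and $\rho'=q_{d'}-\psi'\cdot v'$. Conditioning on the taste at the middle purchase, and using reversibility, we have

$$T=\mathbf E_\pi[Qq_d\otimes p\otimes Qq_{d'}],\qquad W_i=\mathbf E_\pi[p(i)\,(Qv)(Qv')^\top].$$

Let $\tilde T$ be the output that would result from the exact matrices $W_i$. Then

$$T-\tilde T=\mathbf E_\pi[Q\rho\otimes p\otimes Qq_{d'}]+\mathbf E_\pi[(\psi\cdot Qv)\otimes p\otimes Q\rho'].$$

By the Envelope Lemma, the first summand has $\ell_1$ norm at most $k^{d'+1}[\rho]_1\le\epsilon/3$.

In the second summand, expand $Qv$ in the standard basis. There are at most $R$ coordinates, each bounded by $B$. By (S2), each basis vector decodes to a function of $\ell_1$ norm at most 1. So this summand has norm at most $RBk[\rho']_1\le\epsilon/3$.

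Finally, (S2) bounds $\|\hat T-\tilde T\|_1$ by $\sum_i\|\hat W_i-W_i\|_1$. If $(R',B')$ is the size of the second sketch, Lemma 5(a) bounds the expectation of this sum by $\sqrt{RR'}\,BB'\sqrt{n/m}$. All four size parameters are $(k^s/\epsilon)^{O(1)}$. So $n(k^s/\epsilon)^{O(1)}$ users make the sum at most $\epsilon/3$ with probability $0.95$.

The total failure probability is less than $0.1$. Every matrix used has polynomial dimension, and evaluating $\hat T$ takes $O(t)$ matrix products. ■

### 4.3 The POOL algorithm

We have not optimized the exponent in Theorem 6. For static populations and large $n$, a simpler algorithm does better. It imposes clusters on the items, using only two purchases per user, even though the population may have none.

> **Algorithm POOL.** Let $\eta=\epsilon^2/(80t^2k^s)$, $Z=8\sqrt k$ and $\gamma=\sqrt\eta/Z$.
>
> **Step 1: Estimate pairs.** Among $n$ users, let $N_i$ be the number whose first purchase is $i$, and let $a_i=(N_i+1)/(2n)$. From fresh users, estimate the matrix $K=T_2$. Obtain $K'$ from Lemma 5(c), with the constraint $\sum_iK'_{ii}/a_i\le Z^2$.
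>
> **Step 2: Form clusters.** Write $K'_{ij}=b_ib_j\langle g_i,g_j\rangle$, with $b_i\ge0$ and unit vectors $g_i$. Let $P$ project onto the eigenspaces of $\sum_ib_ig_ig_i^\top$ with eigenvalue greater than $\eta/Z$. Choose a maximal $\gamma$-separated subset of the points $Pg_i$, and group the items by their nearest chosen point. On each cluster $C$, let $\sigma_C$ be the distribution proportional to $b_i$, or the uniform distribution if all these weights vanish.
>
> **Step 3: Count.** From fresh users, find the frequency of each sequence $(C_1,\ldots,C_t)$ of clusters. Let $\hat T$ spread this frequency according to $\sigma_{C_1}\otimes\cdots\otimes\sigma_{C_t}$.

**Theorem 8** *POOL learns every static population of diversity at most $k$ to accuracy $\epsilon$ from*

$$m=O(nk^{2s}t^4/\epsilon^4)+\exp\big((k^s/\epsilon)^{O(1)}\big)$$

*users, in time polynomial in $m$.*

**Proof:** Here $K=\mathbf E_\pi pp^\top$, so $K_{ii}\le w(i)T_1(i)$. The binomial variable $N_i$ satisfies $\mathbf E[T_1(i)/(N_i+1)]\le1/(n+1)$. Hence $\mathbf E\sum_iK_{ii}/a_i\le2k$, and $K$ obeys the constraint of Step 1 except with probability $1/32$. By Lemma 5, $O(n/\eta^2)$ users then give $\|K'-K\|_\square\le3\eta$, except with a further probability $1/32$.

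Since $\sum_ia_i=1$, Cauchy–Schwarz gives $\sum_ib_i\le Z$. So $P$ has rank at most $Z^2/\eta$. By a volume argument there are at most $\kappa=(3/\gamma)^{Z^2/\eta}$ clusters.

Define $Sp=\sum_Cp(C)\sigma_C$. We show that $p-Sp$ has small weak norm. For a test function $\theta$, we have $\langle p-Sp,\theta\rangle=\langle p,u\rangle$, where $u_i=\theta_i-\langle\sigma_C,\theta\rangle$ for $i\in C$. Note that $|u_i|\le2$, and that $\sum_{i\in C}b_iu_i=0$ for each cluster.

Let $y=\sum_ib_iu_ig_i$. Subtracting the chosen point within each cluster shows that $\|Py\|\le2\gamma Z=2\sqrt\eta$. For a unit vector $f$ with $Pf=0$,

$$\langle y,f\rangle^2\le\Big(\sum_ib_iu_i^2\Big)\Big(\sum_ib_i\langle g_i,f\rangle^2\Big)\le4\eta .$$

Thus $u^\top K'u=\|y\|^2\le8\eta$, and so $u^\top Ku\le8\eta+4\cdot3\eta$. This proves that $[p-Sp]_2^2\le20\eta$.

Each vector $Sp_h$ is dominated by $Sw$, whose entries sum to at most $k$. Replace $p$ by $Sp$ in one coordinate at a time, and apply the Envelope Lemma to the other $s$ coordinates. We obtain

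$$\|T-\mathbf E_\pi(Sp)^{\otimes t}\|_1\le t\sqrt{20k^s\eta}=\epsilon/2 .$$

The distribution $\mathbf E_\pi(Sp)^{\otimes t}$ is what Step 3 would output given exact frequencies. By Lemma 5(a), $O(\kappa^t/\epsilon^2)$ users estimate these frequencies to within $\epsilon/2$ in $\ell_1$, except with probability $1/32$. ■

### 4.4 Can efficient algorithms do better?

POOL needs about $k^{2s}$ users per item, while Theorem 2 needs only about $k^s$. We now give evidence that this gap is inherent.

Compare the random planted population of Section 3.2 with the *null population*, in which all purchases are independent and uniform. A recommender that is within $0.1$ of the benchmark with probability $0.9$ tells them apart. Its hit rate on $\sqrt n$ held-out users has mean at most $1/2$ and standard deviation $O(n^{-1/4})$ under the null, and mean greater than $2/3$ under the planted population. So the mean moves by an unbounded number of null standard deviations.

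A statistic has *degree* $D$ if it is a sum of functions, each depending on the records of at most $D$ users. Degree $O(\log n)$ captures the usual spectral methods, and failure at larger degrees is standard evidence of hardness [5, 18]. Applied to a centered statistic, the next theorem shows that low degree cannot produce such a shift.

**Theorem 9** *Fix $k$ and $s$, and let $n\to\infty$ through multiples of $k$. Suppose that $m\le nk^{2s}/(43200\,t^2)$ and $D=o(n/\log n)$. Then every statistic $f$ of degree $D$ satisfies*

$$(\mathbf E_{\rm planted}f)^2\le C(k,s)\,\mathbf E_{\rm null}f^2 .$$

**Proof:** Let $g=n^tT$ be the density of one record with respect to the null. The likelihood ratio is the expectation, over the clusterings, of $\prod_e(1+(g(X^e)-1))$, where $X^e$ is the record of user $e$. Expand this product over sets of users. The terms are orthogonal under the null, and those involving more than $D$ users are orthogonal to $f$. By Cauchy–Schwarz it suffices to bound

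$$\sum_{j\le D}\binom mj\mathbf E\,Y^j,\qquad Y=\mathbf E_{\rm null}[gg']-1,\tag{7}$$

where $g$ and $g'$ come from two independent planted populations.

Let $M=Jk$ be the number of tastes, and let $\xi_{hh'}=n\langle p_h,p'_{h'}\rangle-1$. Each population has uniform popularities, so the entries of $\xi$ sum to zero. Therefore

$$Y=M^{-2}\sum_{h,h'}\big((1+\xi_{hh'})^t-1-t\xi_{hh'}\big).$$

We always have $|Y|\le k^t$. On the event $\mathcal E=\{\|\xi\|\le1/(tM)\}$, where $\xi$ is viewed as a vector in $\mathbb R^{M^2}$, we have $|Y|\le t^2\|\xi\|^2/M^2$.

The vector $\xi$ is an average of $N$ independent centered vectors $\zeta$, one for each shelf, with $\|\zeta\|\le kM$. Each $\zeta$ consists of $J^2$ pairwise independent blocks. A block is $k$ times a uniform permutation matrix, minus the all-ones matrix. For a uniform permutation $\tau$ of $[k]$ and any array $u$, the variance of $\sum_cu_{c,\tau(c)}$ is at most $\sum_{c,c'}u_{cc'}^2/(k-1)$. So $\zeta$ has variance at most $k^2/(k-1)\le2k$ in every unit direction.

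Bernstein's inequality, with a union bound over a $\frac12$-net of the unit sphere, gives

$$\Pr[\|\xi\|\ge y]\le5^{M^2}\exp\big(-Ny^2/(24k)\big)\qquad\text{for }0\le y\le1/(tM).\tag{8}$$

Since $J\ge k^s/30$, we have $m\le nJ^2/(48t^2)$. So $m|Y|\le N\|\xi\|^2/(48k)$ on $\mathcal E$. By (8), this event contributes at most $\mathbf E[e^{m|Y|}\mathbf 1_{\mathcal E}]\le1+5^{M^2}$ to (7).

The complement of $\mathcal E$ has probability $e^{-\Omega(n)}$. It contributes at most $(D+1)(mk^t)^De^{-\Omega(n)}=o(1)$. ■

## 5 Conclusions

We have shown that collaborative filtering can match a recommender that knows the whole population, using a number of users linear in the number of items. Clusters and low rank are not required; a bound on diversity is enough.

The analysis gives two further insights. (i) In the worst case, $m$ users allow a system to exploit fully about $\log_k(m/n)$ purchases of history, and no more. (ii) For static tastes and large catalogs, an efficient algorithm can exploit about half that many, and low-degree methods cannot go further.

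Several questions remain open. Can one algorithm combine the leading term of Theorem 8 with the polynomial bounds and the drift of Theorem 6? Can Theorem 9 be strengthened to a reduction from a standard hard problem? For which $k$ and $s$ is the extra purchase of Example 3 unnecessary?
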